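# Approximating Frequency Hyperproperties of Two Recursive Executions Without Stack Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking hyperproperties of pushdown systems is undecidable already for two executions. Stack-aware hyperproperties regain decidability by relating only executions that push and pop at the same times. We show that, for the long-run frequency of a relation between two executions, this restriction can be dropped at the price of an arbitrarily small additive error. Given two ω-context-free languages and a rational weight on pairs of letters, the supremum of the limit-superior average weight over all pairs of words, read in lockstep, is computable to any precision. Nothing is assumed about the stacks, and neither execution needs to be able to pause. Each execution may be replaced by a group of executions that share a stack access pattern and satisfy a stack-aware specification. The error cannot be removed: it is undecidable whether the value is 1. Our bound on the running time is non-elementary in the inverse of the error.

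## 1 Introduction

Security requirements such as observational determinism compare several executions of a program, and are specified in logics such as HyperLTL and HyperCTL\* [8]. For recursive programs, modeled as pushdown systems, model checking these logics is undecidable [17]. Two executions have two stacks, and a formula that compares them can make the stacks simulate a Turing machine.

Bajwa, Zhang, Chadha and Viswanathan [1] restored decidability with the logic sHCTL\*, which relates only executions with the same *stack access pattern*, that is, the same sequence of pushes, pops and internal steps. Pairs with different patterns are never examined. So, unless the attacker sees the pattern, the method can refute a universal hyperproperty but in general cannot establish it. In this paper we ask what can be computed about the pairs that are left out.

**Our contributions.** We consider *frequency hyperproperties*, which bound the long-run fraction of steps at which two executions are related in a given way. Our main result is that the worst-case frequency over all pairs of executions is computable to any precision (Theorem 1). The comparison is synchronous, as in HyperLTL, and the pushdown systems are arbitrary. The result extends to two groups of executions, each with its own pattern and its own sHCTL\* constraint (Corollary 1). It also yields the distance, in density of altered steps, from a pushdown system to a violation of any two-trace universal HyperLTL formula (Corollary 2). Exact comparison of the value with a threshold is undecidable (Theorem 3). Thus one pattern admits exact model checking, and two patterns admit approximation of frequencies.

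Lower bounds on the value come from exhibiting executions. The difficulty is to know when to stop searching. We show that boundedly many periodic stretches, with bounded periods, come within $\varepsilon$ of the optimum, and that the bound is computable (Theorem 2).

To prove this, we follow the matching of calls and returns alternately in the two executions. This organizes time into chains of short intervals. A chain can be pumped in both executions at once, except at its two ends, where one execution grows and the other does not. The surplus shifts the executions against each other and may destroy the weight everywhere else. However, the two matchings can be drawn above and below the time axis without crossings. A Jordan curve argument then finds subchains whose surplus can be cancelled cheaply.

**Related work.** Pommellet and Touili [17] give incomplete over- and under-approximations for HyperLTL on pushdown systems. Gutsfeld et al. [12] obtain decidability for asynchronous hyperproperties of well-aligned executions. Kuske et al. [13] decide visibly pushdown hyperproperties that subsume stack-aware HyperLTL, and Cheng and Farzan [7] build product programs by well-nested shuffles. In these three works a single stack governs the comparison.

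Mean-payoff objectives for one pushdown run were solved by Chatterjee and Velner [6]; see also [14]. The edit distance between context-free languages is not computable [15, 5]. Asymptotic per-letter distances have been studied for regular languages [2, 10] and for bounded context-free languages [10]. We know of no earlier approximation of such a quantity for two unrestricted stacks.

Some ingredients are classical. Two non-crossing matchings on a line form a planar graph [4]. Our chains imitate the Rokhlin towers of interval exchange maps, and the Jordan curve step imitates the proof of the Poincaré–Bendixson theorem.

## 2 Motivation

**Example 1 (Degree of observational determinism).** Observational determinism requires executions with the same initial low input to produce the same low outputs. A quantitative version asks for the largest long-run fraction of steps at which the outputs differ. Consider a program that, depending on a secret, either recurses forever while printing 0 or loops forever while printing 1. Executions with the same pattern have the same output, so the stack-aware answer is 0. The true answer is 1. Our procedure approximates the true answer from both sides, for every pushdown system.

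**Example 2 (A noisy attacker).** Let $d$ be the infimum, over executions with secret bit 0 and executions with secret bit 1, of the lower density of steps at which their observations differ. If $d>2p$, an attacker can recover the bit from the infinite observation even when a fraction $p$ of it is corrupted. Our procedure approximates $d$ without assuming that the attacker sees the stack.

## 3 Frequency Hyperproperties

### 3.1 Pushdown Systems and Values

A *pushdown system* has finitely many control states, labeled by sets of propositions. Each transition pushes one symbol, pops one symbol, or leaves the stack unchanged. Executions are infinite. A language is *ω-context-free* if a Büchi pushdown automaton accepts it. We use two standard facts.

- **(F1)** Every ω-context-free language is effectively a finite union of languages $UV^\omega$, where $U,V$ are nonempty context-free languages and $V$ omits the empty word [9].
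- **(F2)** The Parikh image of a context-free language is effectively semilinear [16], and semilinear sets are effectively closed under intersection [11].

Fix a weight function $\mathrm{wt}:\Sigma_1\times\Sigma_2\to[0,1]\cap\mathbb Q$. For finite words of equal length, $\mathrm{wt}(\sigma_1,\sigma_2)$ is the sum of the weights at all positions. We write $\sigma[:n]$ for the prefix of length $n$.

**Definition 1 (Value).** For nonempty $\mathcal K_c\subseteq\Sigma_c^\omega$, $c=1,2$, let
$$\mathrm{val}(\mathcal K_1,\mathcal K_2)=\sup_{\sigma_1\in\mathcal K_1,\ \sigma_2\in\mathcal K_2}\ \limsup_{n\to\infty}\frac{\mathrm{wt}(\sigma_1[:n],\sigma_2[:n])}{n}.$$

**Theorem 1.** *Given nonempty ω-context-free languages $\mathcal K_1,\mathcal K_2$, a weight function and a rational $\varepsilon>0$, one can compute a rational $\beta$ with $\beta\le\mathrm{val}(\mathcal K_1,\mathcal K_2)\le\beta+\varepsilon$.*

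Other rational weights are handled by rescaling. Replacing $\mathrm{wt}$ by $1-\mathrm{wt}$ gives the infimum of the limit inferior.

### 3.2 Specifications with Two Patterns

The *cognate formulas* of [1] are HyperCTL\* formulas interpreted over executions with a common pattern. Let $\psi,\psi'$ be cognate formulas whose free variables form two disjoint nonempty groups. Let $\varphi$ be built, with Boolean connectives and $\mathsf X$, from quantifier-free formulas that each mention only one group.

An assignment of initial executions to all variables is *admissible* if each group has a common pattern, the first group satisfies $\psi$, and the second satisfies $\psi'$. The two patterns are unrelated.

**Corollary 1.** *Given a pushdown system and $\psi,\psi',\varphi$, one can decide whether an admissible assignment exists. If so, one can approximate to any precision the supremum, over admissible assignments, of the upper density of positions at which $\varphi$ holds.*

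*Proof.* A group with a common pattern is encoded by one word over a pushdown alphabet. By [1, Lemma 1 and Theorem 1], one can construct a visibly pushdown automaton that accepts the encoding of such a group exactly when the group satisfies $\psi$. Its product with synchronized copies of the system accepts exactly the encodings of admissible first groups. The same holds for $\psi'$, and emptiness of both products is decidable.

After pushing $\mathsf X$ inward, $\varphi$ is a Boolean combination of one-group formulas. Annotate each position of an encoding with their truth values. This is an ω-regular annotation, so both languages remain ω-context-free. Apply Theorem 1 with the truth value of $\varphi$ as the weight. ∎

For a satisfiable $\neg\varphi$, where $\varphi(\pi,\pi')$ is any quantifier-free formula, define the *margin* of a system as follows. It is the infimum, over pairs of its traces and words violating $\varphi$, of the lower density of positions at which the pair and the word differ. A positive margin implies $\forall\pi.\forall\pi'.\,\varphi$. The margin is informative for properties that, as in Example 2, cannot be violated by changing finitely many steps.

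**Corollary 2.** *The margin of a pushdown system with at least one execution is computable to any precision.*

*Proof.* Let $\mathcal K_1$ consist of all traces zipped with all words violating $\varphi$, and let $\mathcal K_2$ consist of all traces. Give weight 1 to a position where the violating word agrees with both traces, and 0 otherwise. The margin is $1-\mathrm{val}(\mathcal K_1,\mathcal K_2)$. ∎

## 4 An Approximation Procedure

We first reduce to finite words and define computable lower bounds (Section 4.1). We then state the facts we need about one derivation tree (Section 4.2) and about non-crossing paths (Section 4.3). Section 4.4 combines them to show that the lower bounds converge at a computable rate.

### 4.1 Periodic Lower Bounds

Suppose that $\mathcal K_c=u_cV_c^\omega$ for a single word $u_c$, and fix $v_c\in V_c$. The language $\mathcal L_c$ of nonempty finite prefixes of $\mathcal K_c$ is effectively context-free. It has two properties.

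- **(P1)** Each word of $\mathcal L_c$ extends to a word of $\mathcal L_c$ of any greater length.
- **(P2)** Inserting a power of $v_c$ after the prefix $u_c$ keeps a word in $\mathcal L_c$.

Let $\lambda=\limsup_n\frac1n\max\{\mathrm{wt}(\sigma_1,\sigma_2):\sigma_c\in\mathcal L_c,\ |\sigma_c|=n\}$.

**Lemma 1.** *Every instance effectively reduces to the maximum of finitely many instances of this form. For these, $\mathrm{val}(\mathcal K_1,\mathcal K_2)=\lambda$.*

*Proof.* By (F1), consider a language $UV^\omega$, and fix $v\in V$. For each length modulo $|v|$ that occurs in $U$, compute a shortest word $u\in U$ with that residue. Any word of $U$ has the same length as some $uv^k$. Replacing it by $uv^k$ changes finitely many positions, and hence no limit average. This proves the first claim.

Clearly $\mathrm{val}\le\lambda$. Conversely, take pairs of lengths $n_i\to\infty$ whose averages tend to $\lambda$. Extend the $i$th pair to $(u_1s_i,u_2t_i)$ with $s_i\in V_1^+$ and $t_i\in V_2^+$. The words $S_i=s_i^{|t_i|}$ and $T_i=t_i^{|s_i|}$ have equal length. So $(u_1S_1S_2\cdots,\ u_2T_1T_2\cdots)$ contains the $i$th pair, apart from a bounded prefix, shifted by $|S_1\cdots S_{i-1}|$ in both words. If $n_i$ grows fast enough, the limit superior is at least $\lambda$. ∎

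Regard a pair of words of equal length as one word over $\Sigma_1\times\Sigma_2$. A *$B$-factorization* of it has the form
$$\gamma_0\,\theta_1^{n_1}\gamma_1\cdots\theta_s^{n_s}\gamma_s,\qquad s\le B,\quad 1\le|\theta_t|\le B,$$
with arbitrary words $\gamma_t$. Its *credit* is $\sum_t n_t\mathrm{wt}(\theta_t)$. Define $\lambda_B$ like $\lambda$, with the greatest credit of a $B$-factorization in place of the weight.

**Lemma 2.** *$\lambda_B$ is a rational number computable from $B$, and $0\le\lambda_B\le\lambda$.*

*Proof.* The inequalities hold because weights are nonnegative. Fix one of the finitely many lists $\theta_1,\dots,\theta_s$. Consider the vectors $(|\gamma_0|,n_1,|\gamma_1|,\dots,n_s,|\gamma_s|)$ for which $\mathcal L_c$ has a word of the corresponding shape in component $c$. They form the Parikh image of a rational transduction of $\mathcal L_c$. A vector comes from a pair exactly when it lies in both images.

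By (F2), these vectors form a computable semilinear set. Length and credit are linear functions on it. The limit superior of their ratio is the greatest ratio attained by a nonzero period of the set. ∎

Theorem 1 follows from Lemmas 1 and 2 and the next result.

**Theorem 2.** *Given an instance as above and a rational $0<\varepsilon\le1$, one can compute $B$ such that $\lambda\le\lambda_B+4\varepsilon$.*

### 4.2 Bands

Fix grammars in Chomsky normal form for $\mathcal L_1$ and $\mathcal L_2$. A *pump* of a nonterminal $X$ is a derivation $X\Rightarrow^*\alpha X\alpha'$. We call $\alpha,\alpha'$ its *words*. Pumps of $X$ can be composed.

Consider a derivation tree of a word $\sigma$ of length $n$. We regard a node that uses a rule $X\to a$ as a leaf, and let the leaf at position $s$ occupy the real interval $[s,s+1)$. We write $|I|$ for the measure of a set $I$ of reals.

Fix a modulus $Q$. The *type* of a node is its nonterminal together with the two endpoints of its yield modulo $Q$. Let $T$ bound the number of types in either grammar.

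A *context* is the subtree of a *top* node with the subtree of a proper descendant, its *bottom* node, removed. It consists of a path, the *spine*, and the subtrees *hanging* from the spine. Its leaves occupy two intervals, its *sides*, of which one may be empty. A *band* is a context whose top and bottom nodes have the same type. So a band is a pump, and both of its sides have length divisible by $Q$.

**Lemma 3.** *From $T$ and a rational $\eta>0$ one can compute an integer $A\ge2$ with the following property. For every integer $1\le h<n$ there are at most $An/h$ node-disjoint bands, whose hanging subtrees have at most $h$ leaves each, that cover all but $\eta n+An/h$ leaves.*

Given $1\le m<h$, call a node *medium* if its number of leaves lies in $(m,h]$. A leaf is *bad* if it is the first leaf of a child of a medium node. Let $\mathrm{Bad}$ be the set occupied by bad leaves.

**Lemma 4.** *There are a computable integer $C$, depending only on the grammars, and an integer $C'$, computable from $T$, such that the following holds for every band as in Lemma 3.*

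1. *Its nonterminal has a pump, the* spacer, *whose words have length at most $C$. Each word is empty exactly when the corresponding side is empty.*
2. *If both sides are nonempty, they are exchanged by an involution $\phi$ that is a decreasing homeomorphism on each side. This map can be chosen so that item 3 holds.*
3. *Let $I$ be an interval in one side. Let $I'=\phi(I)$, or $I'=\emptyset$ if the other side is empty. The nonterminal has a pump, the* slice pump, *such that for $J\in\{I,I'\}$ its word on the side of $J$ has these properties.*
   - *Its length is divisible by $Q$ and is at most $|J|+C'(m+|(I\cup I')\cap\mathrm{Bad}|)$. It is empty if the side is empty.*
   - *It contains a factor of $\sigma$ that occupies $J$, up to an error of 2 at each endpoint. The offset of this factor in the word is congruent modulo $Q$ to its offset in the side.*

Both lemmas are proved in Appendix A.

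### 4.3 Meanders

A *meander* is a sequence of distinct reals $\tau_0,\dots,\tau_{k+1}$ such that the semicircles joining consecutive points, drawn alternately above and below the real line, do not cross. Each vertex $t$ has a *width* $L_t\ge0$. Each vertex $1\le t\le k$ has a *gain* $g_t\le L_t$.

For $i\le j$, the subpath $(i,j)$ has *ends* $i,j$ and *inner vertices* $i<t<j$. Let $M(i,j)$ and $g(i,j)$ be the total width and total gain of its inner vertices.

**Definition 2 (Loss).** The *loss* at an end $s$ of $(i,j)$ is the least of the following numbers:

- **(a)** $\sum_{i<t<j}\min(L_t,L_s)$;
- **(b)** the total width of the inner vertices to the left of $\tau_s$;
- **(c)** the total width of the inner vertices between $\tau_s$ and $\tau_{s'}$, where $s'$ is the neighbor of $s$ outside the subpath, if there is one.

These will be the costs of three ways to deal with the surplus at an end. The next lemma says that if no subpath gains more than its ends cost, then the whole path gains little.

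**Lemma 5.** *From a rational $0<\varepsilon\le1$ one can compute an integer $K\ge1$ with the following property. If a meander satisfies*
$$g(i,j)\le L_i+L_j+\mathrm{loss}_i+\mathrm{loss}_j\qquad\text{for all }i<j,\tag{1}$$
*where the losses are those of $(i,j)$, then $g(0,k+1)\le\varepsilon M(0,k+1)+K(L_0+L_{k+1})$.*

The proof is in Appendix B.

### 4.4 Towers

**Constants.** Take $K$ from Lemma 5 and $C$ from Lemma 4, and put
$$\ell=\lceil2K/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{4K+2},\qquad R=(C!)^\ell,\qquad Q=R^2.$$
These determine $T$, $A$ and $C'$. The proof of Lemma 8 supplies an integer $E\ge1$ computable from $\ell,C,C'$ alone. Put
$$Z=\left\lceil\frac{4K+2+270(K+2)E}{\varepsilon}\right\rceil,\qquad B=(1+(\ell+3)E)(AZ)^Z,\qquad\beta=\lambda_B.$$

Fix words $\sigma_c\in\mathcal L_c$ of a common length $n>(AZ)^Z$, with derivation trees. We refer to $c$ as a *track*. Let $F(x)$ be the weight of the pair of letters at position $\lfloor x\rfloor$.

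The two trees have fewer than $4n$ nodes. So for some $m=(AZ)^i$ with $0\le i<Z$, at most $4n/Z$ nodes have a number of leaves in $(m,AZm]$. Put $W=Zm$ and $h=AW$. From now on $\mathrm{Bad}$ is the union of the bad sets of both trees, so $|\mathrm{Bad}|\le8n/Z$.

Lemma 3 gives at most $n/W$ bands on each track. A point $x$ in the interior of a side on track $c$ has a *$c$-partner*. This is $\phi(x)$, or a dummy $\bot$ if the other side is empty. A point is *full* if it has a partner on both tracks. The points of $[0,n]$ that are not full have measure
$$U\le2\eta n+2n/W.$$

**Threads.** A *thread* is a sequence $x_{a-1},x_a,\dots,x_b,x_{b+1}$, with $1\le a\le b\le\ell$, such that:

- the *inner* points $x_a,\dots,x_b$ are full;
- $x_e$ and $x_{e+1}$ are partners on track 1 for odd $e$, and on track 2 for even $e$;
- $x_{a-1}$ is not full unless $a=1$, and $x_{b+1}$ is not full unless $b=\ell$.

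For each full $x$ and each $1\le t\le\ell$, exactly one thread has $x$ as its inner point of index $t$.

Let $D$ consist of $n$, the multiples of $W$ in $[0,n]$, and the endpoints of all sides. Then $|D|\le11n/W$, where here $|D|$ is cardinality. The components of $[0,n]\setminus D$ are *cells*. We discard the finitely many threads that meet $D$.

A *tower* is a maximal set of threads with the same indices that visit the same sequence of cells and dummies. Partner maps are continuous and monotone on cells. Hence the points of index $t$ in a tower form an open interval of length at most $W$, called its *row* $I_t$. A dummy has an empty row.

**Lemma 6.** *There are at most $198\ell n/W$ towers. Counting with multiplicity, almost every full point lies in exactly $\ell$ inner rows, and every point lies in at most $9\ell$ rows. The end rows have total length at most $2n+2\ell U$.*

*Proof.* A thread is determined by one real point, its index, and its role as first, inner or last point. So rows with the same index and role are disjoint, and there are at most $3(\ell+2)\le9\ell$ combinations. In every tower some row has an endpoint in $D$, since otherwise the tower could be enlarged. This gives at most $18\ell|D|$ towers.

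The claim about full points follows from the uniqueness of threads. End rows of index $0$, and those of index $\ell+1$, have total length at most $n$ each. All other end rows consist of points that are not full. ∎

The following arithmetic fact lets us make lengths agree exactly along a tower.

**Lemma 7.** *Let $k\le\ell$. Let $p_1,\dots,p_k,q_0,\dots,q_{k-1}$ be nonzero integers of absolute value at most $C$, and let $d_1,\dots,d_k$ be multiples of $GR$ for an integer $G\ge1$. There are multiples $z_0,\dots,z_k$ of $G$ such that*
$$z_tp_t-z_{t-1}q_{t-1}=d_t\qquad(1\le t\le k).$$
*If all $p_t,q_t$ are positive, one can ensure $0\le z_t\le2C^{2\ell}\sum_s|d_s|$.*

*Proof.* Put $z_0=0$ and solve successively. By induction, $z_t$ is a multiple of $G(C!)^{\ell-t}$, and $|z_t|\le C^\ell\sum_s|d_s|$. In the positive case, the numbers $q_0\cdots q_{t-1}p_{t+1}\cdots p_k$ lie in $[1,C^\ell]$ and solve the homogeneous system. Add $\max_s|z_s|$ times this solution. ∎

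We come to the main lemma. Renumber the rows of a tower as $I_0,\dots,I_{k+1}$, and put $\mathrm{err}=m+\sum_t|I_t\cap\mathrm{Bad}|$.

**Lemma 8.** *Every tower satisfies*
$$\sum_{t=1}^k\int_{I_t}(F-\beta-\varepsilon)\ \le\ K(|I_0|+|I_{k+1}|)+(K+2)E\cdot\mathrm{err}.$$

*Proof.* **Step 1: equal periods.** For $0\le e\le k$, the rows $I_e$ and $I_{e+1}$ correspond under one band. We call this link *edge $e$*. The tracks of the edges alternate.

Let $a_e,b_e$ be the words of the slice pump for these rows, on the sides of $I_e$ and $I_{e+1}$ respectively. Let $S_e$ be the spacer, and let $p_e,q_e$ be the lengths of its corresponding words. For $1\le t\le k$, both $p_t$ and $q_{t-1}$ lie in $[1,C]$.

The numbers $d_t=|b_{t-1}|-|a_t|$ are multiples of $Q=R^2$. Lemma 7 gives nonnegative multiples $z_e$ of $R$ with
$$|a_t|+z_tp_t=|b_{t-1}|+z_{t-1}q_{t-1}\qquad(1\le t\le k).$$
Let $\Pi_e$ be the slice pump composed with $S_e^{z_e}$. Its words have lengths $L_e$ and $L_{e+1}$, and the equations say that this defines $L_0,\dots,L_{k+1}$ consistently.

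The *core* of an inner row $t$ is the interval of positions copied into both $a_t$ and $b_{t-1}$ by Lemma 4(3). Let $P_t$ be its total weight. Then $P_t\le L_t$ and $P_t\ge\int_{I_t}F-4$. The bounds in Lemmas 4 and 7 give an integer $E$, computable from $\ell,C,C'$, such that
$$\sum_{t=0}^{k+1}\bigl|L_t-|I_t|\bigr|+\sum_{t=1}^k\max\Bigl(0,\int_{I_t}F-P_t\Bigr)\le E\cdot\mathrm{err}.\tag{2}$$
Since $\mathrm{err}\le(\ell+3)W$, every $L_t$ is at most $B$. Also $k\le B$.

**Step 2: a meander.** Choose a thread $x_0,\dots,x_{k+1}$ in the tower. Arcs of one track do not cross, because bands are disjoint and each $\phi$ is decreasing.

The thread may repeat points, but only at indices of equal parity. Indeed, $x_t=x_{t'}$ with $t'-t$ positive and odd would give $x_{t+1}=x_{t'-1}$, and eventually a point that is its own partner.

Put $\tau_t=x_t+(-1)^tt\delta$ for a sufficiently small $\delta>0$. This separates the points and makes repeated arcs nested. Place a dummy immediately beside its neighbor. We obtain a meander. Give it widths $L_t$ and gains $g_t=P_t-\beta L_t$.

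**Step 3: the meander satisfies (1).** Fix $i<j$, and choose an option from Definition 2 at each end. We may assume that $L_i,\dots,L_j$ are not all zero. We construct a family of pairs with a large parameter $r$. The integers $N$ and $y_e$ below will not depend on $r$.

For $i\le e<j$, insert the pump
$$S_e^{\,N+y_e}\ \Pi_e^{\,r}\ S_e^{\,N-y_e}$$
at the top node of the band of edge $e$. Each inserted pump adds one *block* of letters for each endpoint of its edge. A dummy gets an empty block. When several pumps use one band, compose them so that their nonempty blocks appear in the order of the points $\tau_t$. This is possible because arcs in one band are nested, or the band has only one nonempty side. Then all blocks on either track appear in that order.

An inner vertex $t$ now has a block on both tracks, each of length $rL_t$ plus a multiple of $N$. An end $s$ has such a block on one track only. On the other track we proceed according to the chosen option.

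- **(a)** Insert nothing.
- **(b)** Insert $rL_s$ letters after $u_c$, using (P2).
- **(c)** The edge joining $s$ to $s'$ belongs to this track. Insert the power of its spacer that has $rL_s$ letters in total, again respecting the order of the points.

The resulting words belong to $\mathcal L_1$ and $\mathcal L_2$. By (P1), extend them to a common length $r\sum_{t=i}^jL_t+O(1)$.

Consider an inner vertex $t$ with a nonempty core. Compare the positions of the first copy of the core in its two blocks, ignoring the bounded prefix affected by the placement in (b). Their difference is
$$d'_t\pm y_tp_t\pm y_{t-1}q_{t-1}+(\text{a fixed multiple of }N)+r\Delta_t.\tag{3}$$

Here $d'_t$ is the difference of two numbers, each the sum of an endpoint of a side and the offset of the core in a word of the relevant $\Pi_e$. By Lemma 4 and the divisibility of $z_e$, both numbers are congruent modulo $R$ to the original position of the core. Hence $R$ divides $d'_t$. The signs in (3) depend only on the tracks and on whether the row lies in a left or a right side.

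Earlier inner blocks contribute equally to both tracks, up to multiples of $N$. So $\Delta_t$ is the sum of one contribution from each end $s$, of absolute value at most $L_s$. Under (b), this contribution vanishes if $\tau_t>\tau_s$. Under (c), it vanishes unless $\tau_t$ lies between $\tau_s$ and $\tau_{s'}$. Therefore
$$\sum_{i<t<j}\min(L_t,|\Delta_t|)\le\mathrm{loss}_i+\mathrm{loss}_j\tag{4}$$
for the best choice of options.

By Lemma 7 with $G=1$, choose the $y_e$ so that the first three terms of (3) sum to zero. For empty cores take $d'_t=0$. Let $N\ge\max_e|y_e|$ be a common multiple of the nonzero widths. Let $r$ range over the multiples of a fixed integer, chosen so that the insertions in (b) and (c) are possible and every nonzero $L_t$ divides $r\Delta_t$.

Now (3) is a multiple of $L_t$, so the two blocks of $t$ are in phase. They overlap in at least $r(1-|\Delta_t|/L_t)-O(1)$ complete periods, each of weight at least $P_t$. As $P_t\le L_t$, the overlap has credit at least $r(P_t-\min(L_t,|\Delta_t|))-O(1)$.

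These overlaps form a $B$-factorization. Letting $r\to\infty$ and using (4) and $\beta=\lambda_B$, we get
$$\sum_{i<t<j}P_t-\mathrm{loss}_i-\mathrm{loss}_j\le\beta\sum_{t=i}^jL_t.$$
Since $\beta\le1$, this implies (1).

**Step 4.** Lemma 5 gives $\sum_{t=1}^k\bigl(P_t-(\beta+\varepsilon)L_t\bigr)\le K(L_0+L_{k+1})$. Combine this with (2) and $\beta+\varepsilon\le2$. ∎

*Proof of Theorem 2.* Sum Lemma 8 over all towers. By Lemma 6,
$$\ell\bigl(\mathrm{wt}(\sigma_1,\sigma_2)-(\beta+\varepsilon)n-U\bigr)\le K(2n+2\ell U)+(K+2)E\Bigl(\frac{198\ell nm}{W}+9\ell|\mathrm{Bad}|\Bigr).$$
Divide by $\ell n$, and use $W=Zm\ge Z$ and the bounds on $U$ and $|\mathrm{Bad}|$. This gives
$$\frac{\mathrm{wt}(\sigma_1,\sigma_2)}{n}\le\beta+\varepsilon+\frac{2K}{\ell}+(4K+2)\eta+\frac{4K+2+270(K+2)E}{Z}\le\beta+4\varepsilon.$$
The bound holds for all pairs of length greater than $(AZ)^Z$. Hence $\lambda\le\lambda_B+4\varepsilon$. ∎

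## 5 Lower Bound

We show that the error in Theorem 1 is unavoidable.

**Theorem 3.** *Deciding whether $\mathrm{val}(\mathcal K_1,\mathcal K_2)=1$ is $\Pi^0_1$-complete. Hardness holds for weights in $\{0,1\}$, with both languages equal to the trace set of one pushdown system.*

*Proof.* The value is 1 exactly when the procedure returns $\beta\ge1-\varepsilon$ for every $\varepsilon$. This gives membership. For hardness we use the $\Pi^0_1$-complete problem of tiling the plane by Wang tiles [3].

A *line* is a nonempty word of horizontally matching tiles. Let $[r]_0$ be the line $r$ with all tiles tagged 0, and let $[r]_1$ be its reversal with all tiles tagged 1. Let $r,r'$ range over lines of equal length such that $r'$ fits on top of $r$. Track 1 concatenates blocks $\#^*[r]_0\#[r']_1\#$, and track 2 concatenates blocks $\#^*[r]_1\#[r']_0\#$.

A pushdown system generates either track by pushing $r$ and popping it while producing $r'$. We also allow its traces that never complete a block. A position has weight 1, and is called *good*, if both tracks show the same tagged tile.

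Suppose the plane can be tiled, and take a strip of width $d$ with lines $r_0,r_1,\dots$. Then $[r_0]_0\#[r_1]_1\#[r_2]_0\#\cdots$ is a trace of track 1. Replacing its first line by $\#^d$ gives a trace of track 2. So the value is at least $d/(d+1)$ for every $d$, and equals 1.

Otherwise, by compactness, some $N\times N$ square cannot be tiled. A good position lies in the second line of a block on exactly one track. Map it to the earlier position that holds the tile below it on that track. This partial map $f$ is at most two-to-one. It sends $N$ consecutive good positions to $N$ consecutive positions.

If $f^a(t+b)$ were good for all $0\le a,b<N$, these positions would spell a tiled square. So for each $t$, one of them is defined and not good, and it lies before $t+N$. Each position serves in this way for at most $N2^N$ values of $t$. Hence the value is at most $1-1/(N2^N)$.

Finally, combine the two systems by an initial choice that is recorded in the labels. Give weight 0 unless the first execution chose track 1 and the second chose track 2. ∎

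## 6 Conclusions

For two executions of a recursive program, or two stack-aware groups of executions, the worst-case long-run frequency of a relation can be approximated arbitrarily well without aligning the stacks. Exact thresholds remain undecidable.

The procedure establishes computability and is not practical: our constant $K$ is a tower of exponentials of height $O(1/\varepsilon)$. Three further cases are left open. With three patterns, the planarity used in Lemma 5 is lost. We also do not treat quantifier alternation between the two groups, or the supremum of the limit inferior.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Every context splits into at most $T$ bands and at most $T$ hanging subtrees. To see this, walk down the spine. From the current node, jump to the last node of the same type, counting the bottom node as a candidate. Then, unless the bottom has been reached, take one step. No type is used twice.

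Call a node *big* if it has more than $h$ leaves. There are fewer than $n/h$ minimal big nodes, and fewer than $n/h$ nodes with two big children. The other big nodes form at most $2n/h$ spines, whose hanging subtrees have at most $h$ leaves. Split these contexts. Together with the children of the minimal big nodes, this leaves at most $2(T+1)n/h$ uncovered subtrees, each with at most $h$ leaves.

Now proceed in rounds. In each round, discard every uncovered subtree with fewer than $4^T$ leaves. In a subtree with $s\ge4^T$ leaves, descend by always taking a larger child. For $0\le j\le T$, let $\nu_j$ be the first node on this path with at most $s/4^j$ leaves. It has more than $s/(2\cdot4^j)$ leaves. Two of these nodes have the same type, and the band between them has at least $s/4^T$ leaves. Select this band, and split the context above it. The subtree is thereby replaced by at most $T+1$ bands and at most $T+1$ uncovered subtrees.

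Stop after $d$ rounds, where $(1-4^{-T})^d\le\eta$. The remaining subtrees have at most $\eta n$ leaves. The number of bands, and the number of discarded subtrees, are each at most $2(T+1)^{d+2}n/h$. So $A=2\cdot4^T(T+1)^{d+2}$ suffices. ∎

*Proof of Lemma 4.* We use the following form of pumping down. Consider a part of a derivation tree with $\kappa$ designated *exits*, which are nodes that must be kept together with whatever is attached to them. Repeatedly delete a context that has equal top and bottom types and contains no exit.

At the end, each exit-free subtree has at most $2^T$ leaves. The paths to the exits consist of at most $2\kappa$ non-branching segments, each with at most $T$ nodes. So at most $(2\kappa+1)T2^T$ leaves remain outside the exits. Each deletion removes two factors whose lengths are divisible by $Q$.

For item 1, use nonterminals alone as types. Take as exits the bottom node and one leaf from each nonempty side. This gives $C$.

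For items 2 and 3, list the leaves of the band as follows. Take the hanging subtrees from top to bottom. Read those on the left from left to right, and those on the right from right to left. Let $N$ be the total number of leaves.

The first $s$ listed leaves fill the left side up to a point $l(s)$ and the right side down to a point $r(s)$. Interpolate $l$ and $r$ linearly on $[0,N]$. If both sides are nonempty, mix each function, with coefficient $1/N$, with the affine function that has the same endpoint values. The resulting functions $\tilde l,\tilde r$ are strictly monotone and lie within 1 of $l,r$. Let $\phi$ exchange $\tilde l(s)$ and $\tilde r(s)$.

An interval $I$ corresponds to an interval of parameters $s$. Rounding its endpoints gives a segment of the list, which we call the *slice*. The slice occupies $I$ and $I'$ up to an error of 2 at each endpoint. If one side is empty, obtain the slice by rounding $I$ directly. Let $b$ be the number of bad leaves in the slice. Then $b\le|(I\cup I')\cap\mathrm{Bad}|+8$.

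The hanging subtrees wholly inside the slice are consecutive along the spine. Keep that part of the band unchanged. At most two other hanging subtrees meet the slice. In these, take as exits the maximal subtrees that lie inside the slice.

The parent of such an exit has at most $h$ leaves, and one of them lies outside the slice. If the parent has at most $m$ leaves, the exit lies among the first $m$ or last $m$ slice leaves of its hanging subtree. Otherwise the parent is medium, and the first leaf of the exit is bad. So there are at most $4m+b$ such exits.

Add as exits the bottom node of the band and the top of the unchanged part. Pump down above and below the unchanged part. At most $14T2^T(m+b)$ leaves outside the slice remain.

No leaf of the slice is deleted, no leaf is added, and all deleted factors have length divisible by $Q$. Hence item 3 holds with $C'=130\,T2^T$. ∎

## Appendix B: Proof of Lemma 5

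For $0<a\le1$ and $K\ge1$, let $\mathsf S(a,K)$ be the statement that, in every meander satisfying (1),
$$g(i,j)\le aM(i,j)+K(L_i+L_j)\qquad\text{for all }i\le j.$$
Since $g_t\le L_t$, the statement $\mathsf S(1,1)$ holds. We show that $\mathsf S(a,K)$ implies $\mathsf S(a-a^2/32,K'')$ for a computable $K''$. Iterating $O(1/\varepsilon)$ times proves the lemma.

Assume $\mathsf S(a,K)$. Put $N=\lceil16(2K+1)/a^2\rceil$ and $K'=3N+4K+16$. Fix $i<j$, and write $M=M(i,j)$.

**Claim.** *If $L_i,\dots,L_j\le w$, then $g(i,j)\le(a-a^2/16)M+K'w$.*

*Proof.* This is trivial if $M\le16w$, so assume $M>16w$. Let $i_0$ be the leftmost vertex among $i,\dots,j$. Reversing the meander if necessary, assume $M(i_0,j)\ge(M-w)/2$.

Define $i_0<i_1<\dots<i_\kappa=j$ by letting $i_{\rho+1}$ be the leftmost vertex among $i_\rho+1,\dots,j$. The points $\tau_{i_\rho}$ increase. Both losses of $(i_\rho,i_{\rho+1})$ vanish by option (b), so (1) gives $g(i_\rho,i_{\rho+1})\le2w$.

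Let $\rho_0$ be the last index with $M(i_0,i_{\rho_0})<M/4$. Then $M(i_{\rho_0},j)\ge M/4-3w/2\ge M/8$.

*Case 1: $\kappa-\rho_0\le N$.* Apply $\mathsf S(a,K)$ to $(i,i_{\rho_0})$, and the bound $2w$ to each later step. Each separating vertex gains at most $w$. Thus $g(i,j)\le7aM/8+(2K+3N)w$, which suffices.

*Case 2: $\kappa-\rho_0>N$.* There are at least $N$ intervals $[\tau_{i_\rho},\tau_{i_{\rho+1}}]$ with $\rho>\rho_0$, and their interiors are disjoint. Choose one, say $J=[\tau_f,\tau_{f'}]$, whose interior contains inner vertices of total width at most $M/N$. Note that $M(i_0,f)\ge M/4$.

The vertices $f<t<f'$ lie to the right of $J$. So $J$ and the arcs from $f$ to $f'$ form a simple closed curve $\Gamma$. Let $\Omega$ be its bounded open side. All real points of $\Omega$ lie to the right of $J$. Let $\mu$ be the total width of the vertices $i_0<t<f$ that lie in $\Omega$.

*Case 2a: $\mu>aM/8$.* The path from $i_0$ to $f$ starts outside the closure of $\Omega$, and it meets $\Gamma$ only at vertices in $J$. Cut $(i,j)$ at these vertices. Their total width is at most $M/N+w$.

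Each piece of the path from $i_0$ to $f$ that enters $\Omega$ has both ends in $J$ and all its inner vertices in $\Omega$. Its losses vanish by option (b), so its gain is at most the sum of its end widths. These pieces have total inner width $\mu$. Applying $\mathsf S(a,K)$ to all other pieces gives
$$g(i,j)\le a(M-\mu)+(2K+1)(M/N+w)+2Kw\le(a-a^2/16)M+K'w.$$

*Case 2b: $\mu\le aM/8$.* We first find $s$ with $f\le s<f'$ such that the open interval between $\tau_s$ and $\tau_{s+1}$ lies in $\Omega\cup J$. If $f'=f+1$, take $s=f$.

Otherwise, $\Omega$ meets the real line in finitely many open intervals, which we call *chords*. Their endpoints are vertices of $\Gamma$. The curve crosses the line at each vertex $f<t<f'$, so each such vertex is an endpoint of exactly one chord. Distinct chords have disjoint closures.

Choose a chord whose endpoint indices $s<s''$ have the least difference. Suppose $s''>s+1$. The endpoints of disjoint chords cannot interleave along $\Gamma$. So the chord at $s+1$ has its other endpoint strictly between $s$ and $s''$, contradicting minimality. Hence $s''=s+1$, as required.

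Now consider the subpath $(i_0,s)$. Its loss at $i_0$ vanishes by option (b). Its inner vertices between $\tau_s$ and $\tau_{s+1}$ have indices below $f$, and they lie in $\Omega$ or in the interior of $J$. So its loss at $s$ is at most $\mu+M/N$ by option (c).

Its inner width is at least $M/4$. Apply (1) to it, and apply $\mathsf S(a,K)$ to $(i,i_0)$ and $(s,j)$. This gives
$$g(i,j)\le\tfrac34aM+\mu+M/N+(4K+4)w\le(a-a^2/16)M+K'w.$$
The claim follows. ∎

It remains to remove the bound on the widths. Put $H=\lceil96(K'+6)/a^2\rceil$ and $K''=4^H$. If $L_i+L_j\ge4^{-H}M$, then $g(i,j)\le M\le K''(L_i+L_j)$, and we are done. Assume otherwise.

Let $\nu(w)$ be the number of inner vertices of width greater than $w$. Consider the thresholds $w=2^{-e}M$ with $H<e\le2H$. A vertex $t$ contributes at most $2L_t$ to $\sum_w w\,\nu(w)$, so this sum is at most $2M$. Hence some threshold satisfies $w\,\nu(w)\le2M/H$. It also satisfies $L_i,L_j\le w\le M/H$. Fix this $w$, write $\nu=\nu(w)$, and call a vertex *heavy* if its width exceeds $w$.

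Cut $(i,j)$ at the non-heavy neighbors of heavy vertices. There are at most $2\nu$ of them, each of gain at most $w$. The pieces are of two kinds.

- A piece whose inner vertices form a run of $\nu'\ge1$ heavy vertices has gain at most $2w+2w\nu'\le4w\nu'$, by (1) with option (a).
- At most $\nu+1$ other pieces remain, and the claim applies to each of them.

Adding up,
$$g(i,j)\le(a-a^2/16)M+(K'+6)(\nu+1)w\le(a-a^2/16)M+\frac{3(K'+6)M}{H}\le(a-a^2/32)M.$$
This proves $\mathsf S(a-a^2/32,K'')$ and completes the proof of Lemma 5. ∎
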